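# Attention over Depth Needs a Fresh Query: A Tight Quadratic Separation for Sparse and Noise-Tolerant Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepCrossAttention (DCA) and Attention Residuals combine earlier layer outputs with input-dependent weights. Their gates examine the output being read, but not the current state of the layer that reads it. We prove that this distinction can cost a quadratic factor in depth. We give a task on $n$ tokens that a $T$-layer decoder solves, reading $O(\log n)$ bits of history per layer, when its gates may look at the previous layer. A DCA, DenseFormer or Attention Residuals decoder that reads $C\le T$ times as many bits needs $\Omega(T^2/C)$ layers, even with arbitrary feedforward blocks. Static weights attain this bound. More generally, if each layer must commit to its query $\lambda$ layers in advance, the optimal depth is $\Theta(T\min\{\lambda,T/C\})$. The lower bound holds for fixed $T$ and sufficiently large $n$. It covers top-$k$ attention, and softmax attention in networks that tolerate errors of size $n^{-\delta}$ in the attention outputs. The number of heads, their dimension and $k$ may be up to $n^{\delta}$, where $\delta>0$ depends on $T$.

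## 1 Introduction

A residual network gives every layer the sum of all earlier outputs. Many recent architectures replace this sum by a weighted one. DenseFormer (Pagliardini et al., 2024) learns static weights. DeepCrossAttention (Heddes et al., 2025) makes the weights depend on the input, so that a layer can select what it needs and the wiring can change from token to token. Attention Residuals (Kimi Team, 2026) pursue the same goal with a softmax over depth.

Heddes et al. prove that learnable weights improve the trade-off between accuracy and size for linear layers whose ranks sum to less than the dimension. That analysis does not say whether input-dependent weights deliver adaptive wiring in a deep nonlinear transformer.

**Who chooses the source.** Consider the most basic form of adaptive wiring: *can a layer fetch the earlier output that the previous layer has just asked for?* In DCA, the gate that layer $t$ applies to an earlier output $f_s$ is $\sigma(\mathbf w_t^{\mathsf T}f_s)$, where $\mathbf w_t$ is a parameter. Each summand is therefore settled as soon as $f_s$ is written, and a later request cannot affect it.

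This observation is not yet a lower bound. A deeper network may re-encode its history, recompute what it needs from the context, or let the context tokens prepare answers in advance. We show that none of these strategies avoids a quadratic cost.

**Our contribution.** We classify cross-layer connections by their *lag*: the number of layers in advance at which a read must be reduced to a short summary of the history. Gates that use the latest output have lag $1$. ResNet, DenseFormer, DCA, Attention Residuals and hyper-connections have infinite lag.

We construct a task solved by a $T$-layer decoder of lag $1$ and determine, up to absolute constants, the depth needed at every lag and over a $T$-fold range of widths. At infinite lag and comparable width, this depth is $\Theta(T^2)$. A general simulation shows that the gap between these query-dependent gates and static weights is never more than quadratic.

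The lower bound concerns finite-precision reads, fixed $T$ and long contexts, with attention that is either sparse or tolerant to small errors. It uses no complexity-theoretic assumption. Its main step reduces a full decoder, including everything the context tokens compute among themselves, to a guessing game played by the last token.

## 2 Related Work

Besides the architectures above, hyper-connections (Zhu et al., 2025) carry several residual streams. MUDDFormer (Xiao et al., 2025) generates its mixing weights from the current hidden state, and Mixture-of-Depths Attention (Zhu et al., 2026) compares a current query with keys from earlier layers. Query-dependent mixing is thus an existing design. Zhang (2026) and González-Martínez et al. (2026) organize such methods as forms of attention or memory over depth. To our knowledge, no lower bound has separated the two kinds of input dependence.

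Chen, Peng and Wu (2024) prove lower bounds for multi-layer softmax decoders without a tolerance assumption. Their players remember all earlier messages, so their model does not distinguish between cross-layer connections. We build instead on the low sensitivity of hard attention (Hahn, 2020) and its simulation by constant-depth circuits (Hao, Angluin and Frank, 2022). Planting a small structure in a random background to exploit low sensitivity follows Rossman (2008).

Our task is adapted from memory-hard functions. Its chain of unpredictable reads comes from scrypt (Percival, 2009; Alwen, Chen, Pietrzak, Reyzin and Tessaro, 2017), whose analysis also suggests running all possible challenges in parallel. Chung, Ho and Sun (2020) use a similar chain against massively parallel algorithms. Our first phase is a linear-algebraic analogue of a depth-robust graph (Erdős, Graham and Szemerédi, 1975; Alwen, Blocki and Pietrzak, 2017). Blocki and Holman (2022) combine such graphs with data-dependent reads. These bounds are proved for pebbling games or oracle algorithms. A decoder can also preprocess the whole table and search it by content, and our proof has to handle both abilities.

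## 3 Model

**Notation.** Logarithms are to base two. A decoder has $L\ge1$ layers. At each position, $f_0$ is the token embedding and $f_t$ is the output of layer $t$. Layer $t$ sees the history $f_0,\dots,f_{t-1}$ of its position through a *read* $g_t\in\{0,1\}^S$. We call $S$ the *read width*. The answer is a function of the final read $g_{L+1}$ of the last token. Unless stated otherwise, all maps are arbitrary and may depend on the position.

### 3.1 Reads and their lag

Let $\lambda\in\{1,2,\dots,\infty\}$ and $s_0=\max\{t-\lambda,0\}$. A decoder has **lag $\lambda$** if each read is computed with $S$-bit accumulators as follows:

$$
a_{t,s_0}=\phi_t(f_0,\dots,f_{s_0}),\qquad
a_{t,s}=\phi_{t,s}(a_{t,s-1},f_s)\quad(s_0<s<t),\qquad
g_t=a_{t,t-1}.
$$

The history up to layer $t-\lambda$ may be searched in any way. Later outputs are absorbed one at a time.

**Static and source-gated weights.** The generalized residual network GRN-v3 of Heddes et al. uses

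$$
g_t=\sum_{s<t}\big(\mathbf b_{t,s}+\sigma(\mathbf w_t^{\mathsf T}f_s)\mathbf 1\big)\odot f_s ,
\tag{3.1}
$$

where $\sigma$ is the ReLU. Taking $\mathbf w_t=0$ gives GRN-v2, which contains DenseFormer and ResNet. Suppose the vectors have dimension $d$ and the sum is formed in order of depth with $p$ bits per coordinate. Then (3.1) has lag $\infty$ and $S=dp$. DCA uses three such reads, so $S=3dp$.

Attention Residuals need only a running numerator, normalizer and maximum, so they have lag $\infty$ with $S=(d+2)p$. Hyper-connections with $k$ streams, static or dynamic, have lag $\infty$ with $S=kdp$: take $f_t$ to be the tuple of streams.

**Query-dependent weights (GRN-Q).** For the upper bound we change only the gate:

$$
g_t=\sum_{s<t}\big(\mathbf b_{t,s}+\sigma(\mathbf w_{t,s}^{\mathsf T}f_{t-1})\mathbf 1\big)\odot f_s .
\tag{3.2}
$$

This is a simple form of MUDDFormer's mixing, and it has lag $1$. It can be computed by a **reverse scan**, meaning an accumulator that absorbs $f_{t-1},f_{t-2},\dots,f_0$ in that order. The same is true of softmax attention over depth with a query computed from $f_{t-1}$.

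### 3.2 Attention over the sequence

Each layer has $H$ causal heads. A head at position $i$ scores each position $i'\le i$ by an arbitrary real function of the two positions and their current reads. The output $f_t$ is an arbitrary function of $g_t$ and the results of the heads. We consider two kinds of decoder.

- **Sparse decoders.** A head returns the positions and reads of the $\kappa$ highest-scoring tokens, with ties broken by position. This covers hard attention and top-$\kappa$ softmax attention.
- **Softmax decoders with tolerance $\eta$.** A head returns the softmax average of value vectors in $[-1,1]^{d'}$, each a function of a position and its read. The decoder is *correct* on an input if it gives the right answer whenever every coordinate of every head's result is perturbed by at most $\eta$.

A decoder is **$\delta$-admissible** for context length $n$ if $S,H,\kappa\le n^\delta$ in the first case, or $S,H,d',1/\eta\le n^\delta$ in the second.

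### 3.3 The depth recall task

Fix $h\ge2$ and put $m=35h$ and $T=m+h$. Fix a prime $q>m2^{m+1}$. A *word* is an element of $\Sigma=\mathbb F_q^{\ell}$, and $Q=q^\ell$ is the number of words. Reading a word $y$ as an integer in base $q$, let $c(y)=1+(y\bmod m)$.

The context $z$ consists of $T$ tables $z_1,\dots,z_T:\Sigma^5\to\Sigma$, with one token per entry. It has length $n=TQ^5$, so $\log Q=\Theta(\log n)$. A last token holds the query $x=(x_0,x_1)\in(\Sigma^5)^2$.

For each *node* $v=1,\dots,T$, the task computes a key $u_v\in\Sigma$ and looks up the label

$$
Z_v=z_v\big(\xi_v+(u_v,0,0,0,0)\big),\qquad \xi_v=x_0+v\,x_1 .
$$

Write $X_i=Z_i$ for $i\le m$, $Y_j=Z_{m+j}$ for $1\le j\le h$, and $Y_0=0$. The keys are

$$
u_i=\sum_{s<i}M_{is}X_s\quad(i\le m),\qquad
u_{m+j}=Y_{j-1}+X_{c(Y_{j-1})}\quad(j\le h).
\tag{3.3}
$$

Here $M$ is a fixed strictly lower triangular matrix over $\mathbb F_q$ in general position, as specified in Lemma A.1. The answer is $Y_h\bmod 2$.

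The first phase produces $m$ words that are slow to recompute. The second makes $h$ *hops*, each of which needs the stored word named by the previous hop.

## 4 Theoretical analysis

We first solve the task with query-dependent weights and then determine the cost of doing without them. The proofs are in the appendices.

### 4.1 Query-dependent weights

**Theorem 4.1.** *A GRN-Q decoder with $T$ layers and one head solves depth recall on every input. Its reads, partial sums and outputs have $O(\log Q)$ bits, with an absolute implied constant. It may use hard attention, or softmax attention with tolerance $1/2$.*

### 4.2 Trade-off between depth, width and lag

Our main result is the following lower bound.

**Theorem 4.2.** *Fix $h\ge2$, $q$ and $M$ as above. There are $\delta>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$. Suppose a $\delta$-admissible decoder with $L$ layers, read width $S$ and lag $\lambda$ is correct on at least $3/4$ of the inputs of depth recall. Then, with $C=\lceil S/\log Q\rceil$,*

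$$
L\ \ge\ \frac h8\,\min\Big\{\lambda,\ \Big\lceil \frac hC\Big\rceil\Big\}.
$$

*In particular, $LC\ge h^2/8=\Omega(T^2)$ for admissible DenseFormer, DCA, Attention Residuals and hyper-connection decoders.*

The next result shows that no task gives a larger gap between reverse scans and static weights.

**Proposition 4.3.** *Consider a $T$-layer decoder whose reads are reverse scans and whose embeddings, outputs and accumulators have $S$ bits. For every $k\ge1$, it is simulated exactly by a GRN-v2 decoder with mixing weights in $\{0,1\}$, read width $(k+1)S$ and $O(T\lceil T/k\rceil)$ layers. The attention heads and the tolerance are unchanged.*

**Corollary 4.4.** *There is an absolute constant $C_0$ with the following property. Fix the parameters of Theorem 4.2 and let $\ell$ be sufficiently large. For every $\lambda$ and every integer $C$ with $C_0\le C\le T$, the least depth of a $\delta$-admissible decoder with lag $\lambda$ and read width at most $C\log Q$ that is correct on $3/4$ of the inputs is*

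$$
\Theta\big(T\min\{\lambda,\ T/C\}\big),
$$

*with absolute implied constants.*

### 4.3 Insights from the analysis

**Role of the gate.** At infinite lag the optimal depth is attained by static weights. On this task, no function of the source output improves on them by more than a constant factor. The saving comes from letting the gate see a recent output.

**Role of width.** Depth and read width enter the infinite-lag bound through their product, much as layer ranks enter the analysis of Heddes et al. through their sum. To keep the depth at $O(T)$, a source-gated decoder must read $\Omega(T)$ words per layer, which is comparable to the entire history of the GRN-Q decoder.

**Role of lag.** A read with lag $\lambda$ can be prepared while other layers are still running. Corollary 4.4 gives the price of this convenience on depth recall. The depth grows in proportion to $\lambda$, until scanning the whole history becomes cheaper than waiting.

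## 5 Conclusion

For sparse and noise-tolerant decoders on long contexts, gates that depend on the current query can save a quadratic factor in depth over gates that depend only on the source. The factor is tight.

The result concerns representation and makes no claim about training. It is asymptotic: the context length is very large relative to $T$, and the constants are far from practical. Whether the bound holds for exact softmax attention without any tolerance remains open.

## A The matrix $M$ and the proof of Theorem 4.1

Intervals below are intervals of integers. For $0\le r\le m$, call $P\subseteq(r,m]$ **$r$-spread** if $2|P\cap(r,i]|\le i-r$ for all $i\in[r,m]$. Regard $X_i$ and $u_i$, for $i\le m$, as linear forms in $X_1,\dots,X_m$.

**Lemma A.1.** *There is a strictly lower triangular $M$ over $\mathbb F_q$ such that, for every $r$ and every $r$-spread $P$, the forms $X_1,\dots,X_r$ and $X_i,u_i$ $(i\in P)$ are linearly independent.*

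*Proof.* It suffices that the submatrix with rows $P$ and columns $(r,m]\setminus P$ have full row rank. The $k$-th smallest element of $P$ is at least $r+2k$, so it exceeds the $k$-th smallest element of $(r,m]\setminus P$.

Treat the entries of $M$ below the diagonal as distinct variables. The minor on the first $|P|$ of these columns then has a variable in every diagonal position, so it is a nonzero polynomial of degree at most $m$. There are at most $2^{m+1}$ pairs $(r,P)$. The product of their minors has degree less than $q$, and so does not vanish everywhere on $\mathbb F_q$. ∎

**Proof of Theorem 4.1.** Vectors have four disjoint fields: a token field, an $X$-field and a $Y$-field of $\ell$ integers each, and an index field of $m$ bits. The embedding uses only the token field and has weight one in every read. Context tokens output zero at every layer, so their reads always show their table entry.

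At the last token, layer $i\le m$ writes $X_i$ to the $X$-field. Layer $m+j$ writes $Y_j$ to the $Y$-field and the indicator vector of $c(Y_j)$ to the index field. The reads are as follows.

- Layer $i\le m$ reads $f_0+\sum_{1\le s<i}M_{is}f_s$, with $M_{is}\in\{0,\dots,q-1\}$.
- Layer $m+1$ reads $f_0+f_{c(0)}$.
- Layer $t=m+j$ with $j\ge2$ reads $f_0+f_{t-1}+f_{c(Y_{j-1})}$. In (3.2), let $\mathbf w_{t,s}$ select coordinate $s$ of the index field for $1\le s\le m$.

In each case the read of layer $v$ determines $x$ and $u_v$, and hence the position of the required entry. The $X$-field has entries below $mq^2\le q^3$, and $m\le\log Q$. All these vectors therefore have $O(\log Q)$ bits.

Encode positions and words by $\pm1$ bits. Score each position by $\ln(10n)$ times the inner product of its code with the code of the required position. The required position has the unique highest score and softmax weight at least $0.99$. The signs of the head's result give $Z_v$, even after a perturbation by $1/2$. The final read is $f_0+f_T$, which contains $Y_h$. ∎

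## B Proof of Theorem 4.2

Suppose the theorem fails. Then there is a sequence of counterexamples with $\ell\to\infty$ in which all the admissibility parameters are $n^{o(1)}$. Each has $L<h^2/8$. Put

$$
w=\min\{\lambda,\lfloor h/C\rfloor\},
$$

and pass to a subsequence on which $L$ and $w$ are constant. Asymptotic notation refers to this sequence, and implied constants may depend on $h$. Note that $n^{o(1)}=Q^{o(1)}$. The input is uniformly random.

### B.1 From softmax to sparse attention

Replace each softmax average by the mean of $\lceil8\eta^{-2}\ln n\rceil$ independent samples from its attention distribution. Conditionally on the earlier layers, Hoeffding's inequality bounds the probability of an error above $\eta$ in a given coordinate by $2n^{-4}$. There are $n^{1+o(1)}$ coordinates in total. By the definition of tolerance, the sampled decoder is correct with probability at least $3/4-o(1)$.

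A sample can be drawn by adding independent standard Gumbel variables to the scores and taking the maximizer. Fix these variables so that the success probability does not decrease, and regard each sample as a separate head with $\kappa=1$.

We may thus assume that the decoder is sparse, has $S,H,\kappa=n^{o(1)}$, and succeeds with probability at least $3/4-o(1)$.

### B.2 The context has low sensitivity

For a function $F$ of the context, define

$$
\operatorname{sens}(F,z)=\frac1Q\,\#\{(i,y)\in[n]\times\Sigma:\ F(z[i\to y])\ne F(z)\},
$$

where $z[i\to y]$ is $z$ with entry $i$ replaced by $y$.

Call a family of functions **simple** if it has $2^{n^{o(1)}}$ level sets in total, and these are recognized by AND/OR circuits of depth $O(1)$ and size $2^{n^{o(1)}}$, uniformly over the family. The gates have unbounded fan-in, and each circuit input is a predicate of one entry.

We use the following standard consequence of the switching lemma (Håstad, 1986; Linial, Mansour and Nisan, 1993).

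> There is an absolute constant $c_0$ with the following property. Let a Boolean function have an AND/OR circuit over literals with depth $\Delta$ and $N$ gates, and let $k\ge1$ be an integer. Leave each variable free independently with probability $(c_0k)^{-\Delta}$ and fix the others uniformly. Except with probability $N2^{-k}$, the restricted function has a decision tree of depth at most $k$.

**Lemma B.1.** *For a simple family there is $I=n^{o(1)}$ such that, with probability $1-o(1)$ over $z$, every member $F$ has $\operatorname{sens}(F,z)\le I$.*

*Proof.* The sensitivity of $F$ at $z$ equals that of the indicator of the level set containing $z$. Consider one such indicator $\chi$, with a circuit of depth $\Delta$ and $N$ gates.

Generate $z$ by drawing two independent candidates for each entry and choosing between them with a uniform bit. Given the candidates, $\chi(z)$ is computed from these bits by a circuit of no greater size or depth. Mark each entry independently with probability $\theta=(c_0k)^{-\Delta}$, where $k\ge4$. Except with probability $N2^{-k}$, fixing the unmarked bits leaves a decision tree of depth at most $k$. In that case at most $k$ marked bits change $\chi$ when flipped individually.

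Now condition on $z$ instead. The unused candidates are independent and uniform. The number of such marked bits is therefore a sum of independent indicators with mean $\theta\operatorname{sens}(\chi,z)$. If this mean is at least $2k$, Chebyshev's inequality shows that the sum exceeds $k$ with probability at least $1/2$. Hence

$$
\Pr[\operatorname{sens}(\chi,z)\ge2k/\theta]\le2N2^{-k}.
$$

Choose $k=n^{o(1)}$ large enough for a union bound over all level sets. ∎

The **record** of a context token after layer $t$ consists of its own entry and the results of its heads in layers $1,\dots,t$. It has $n^{o(1)}$ bits and determines the token's reads $g_1,\dots,g_{t+1}$. Write $R_i(z)$ for the record of token $i$ after layer $L$. By causality it does not depend on $x$.

The records form a simple family. Indeed, a prescribed record after layer $t$ fixes the token's previous record and the result of each head. It occurs exactly when three conditions hold: the previous record is as prescribed, each selected token has the prescribed read, and for each head every other visible token ranks below the selected ones. This is an AND of conditions on individual records after layer $t-1$, and each such condition is an OR of level sets. Every layer thus adds constant depth and $2^{n^{o(1)}}$ gates.

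Let $I\ge1$ be the bound of Lemma B.1 for the records, and set $K=\lceil T^2I\log n\rceil$.

For a head $\omega$ of layer $t$ and a possible read $g$ of the last token, let $\operatorname{Top}_{\omega,g}(z)$ list the $K+\kappa$ highest-ranked context positions together with their reads at layer $t$. These functions form a simple family by the same argument. With probability $1-o(1)$, all of them have sensitivity $n^{o(1)}$.

### B.3 Reduction to a guessing game

Let the labels $Z_1,\dots,Z_T$ be independent uniform words, define the keys by (3.3), and write $e_v=(u_v,Z_v)$.

A **guessing program** has the same read mechanism as the last token of the decoder and a constant embedding, but no context. For each layer $t$, read $g$ and node $v$, it has a fixed set

$$
\Gamma_{t,g,v}\subseteq\Sigma^2,\qquad |\Gamma_{t,g,v}|\le Q^{1+o(1)}.
$$

Layer $t$ **hits** $v$ if $e_v\in\Gamma_{t,g_t,v}$. The output $f_t$ is a function of $g_t$ and the pairs $(v,e_v)$ for the nodes hit at that layer. The sets are arbitrary, so they allow lookups by label as well as by key.

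**Lemma B.2.** *Some guessing program with $L$ layers, read width $S$ and lag $\lambda$ outputs $Y_h\bmod2$ with probability at least $3/4-o(1)$.*

*Proof.* Draw a background context $z^\varnothing$, a query $x$ and the labels independently and uniformly. To *plant* node $v$ is to overwrite the entry of table $v$ at address $\xi_v+(u_v,0,0,0,0)$ with $Z_v$. Let $z^J$ be the context obtained by planting the nodes in $J\subseteq[T]$.

Given $x$, the earlier tables and the earlier labels, table $v$ is uniform whether or not $v$ is planted. Hence each $z^J$ is uniform and independent of $x$. Evaluating the task on $(z^{[T]},x)$ produces exactly the chosen labels.

*Each record depends on at most one planted node.* Fix $J$ and distinct nodes $v,v'$. Condition on a value of $z^J$ at which all records have sensitivity at most $I$. For each token $i$, there are at most $IQ$ entries whose replacement can change $R_i$.

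Adding $v$ to $J$ or removing it alters only an entry with address in $\xi_v+(\Sigma\times\{0\}^4)$. This can change $R_i$ for at most $IQ^2$ of the $Q^5$ values of $\xi_v$. Since $q>T$, the shifts $\xi_v$ and $\xi_{v'}$ are independent and uniform. The probability that some record is sensitive to both nodes at $J$ is therefore at most

$$
n\,(I/Q^3)^2=TI^2/Q=o(1).
$$

There are only constantly many choices of $J,v,v'$. So with probability $1-o(1)$, each map $J\mapsto R_i(z^J)$ has at most one sensitive direction at every vertex of the cube.

Such a map depends on at most one coordinate. To see this, suppose its values differ across an edge in direction $v$. Neither endpoint is sensitive in any other direction, so every neighboring parallel edge carries the same two values. By connectivity, so does every edge in direction $v$.

Let $D_v=\{i:R_i(z^{\{v\}})\ne R_i(z^\varnothing)\}$. The planted address and label of $v$ are jointly uniform and independent of the background. Given a background at which the records have sensitivity at most $I$, we get $\mathbb E|D_v|\le nI/Q^5=TI$. Together with Markov's inequality, this shows that the following holds with probability $1-o(1)$.

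> (∗) The sets $D_v$ are disjoint and have total size at most $K$. For every $J$, we have $R_i(z^J)=R_i(z^{\{v\}})$ if $i\in D_v$ for some $v\in J$, and $R_i(z^J)=R_i(z^\varnothing)$ otherwise.

*The program.* Treat $z^\varnothing$ and $x$ as constants. Put $(u,y)$ in $\Gamma_{t,g,v}$ if writing $y$ at address $\xi_v+(u,0,0,0,0)$ of table $v$ in the background changes $\operatorname{Top}_{\omega,g}$ for some head $\omega$ of layer $t$. By Section B.2, all these sets have size at most $Q^{1+o(1)}$ for a $1-o(1)$ fraction of backgrounds.

When layer $t$ has read $g$ and hits the set of nodes $J$, it knows $z^J$. It outputs what layer $t$ of the last token would output with read $g$ on context $z^J$.

*The program agrees with the decoder under (∗).* Fix a head $\omega$ of layer $t$. Suppose the layer-$t$ read of a context token $i$ differs between $z^J$ and $z^{[T]}$. Then $i\in D_v$ for some $v\notin J$, and its two reads are those under $z^\varnothing$ and $z^{\{v\}}$.

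Since $v$ was not hit, these last two contexts have the same list $\operatorname{Top}_{\omega,g}$. The list includes the reads, so $i$ is not on it, and both versions of $i$ rank below all its members. At least $\kappa$ members lie outside $\bigcup_vD_v$ and are unchanged by any planting. Thus $i$ is among the top $\kappa$ under neither $z^J$ nor $z^{[T]}$.

All remaining tokens, including the last, have the same read in the two cases. The head therefore returns the same result. By induction on $t$, the program reproduces the decoder's answer on $(z^{[T]},x)$.

The labels are independent of $(z^\varnothing,x)$. Averaging gives a fixed pair $(z^\varnothing,x)$ with small guess sets and success probability at least $3/4-o(1)$. ∎

### B.4 The stored words cannot be recomputed quickly

**Lemma B.3.** *Let $a$ be a fixed nonnegative integer and let $X\in\Sigma^m$ be uniform. An algorithm receives advice, an arbitrary function of $X$ with $O(Q^a)$ possible values. It then plays $w$ rounds, with unlimited memory. In each round it names, for every $i\le m$, a subset of $\Sigma^2$ of size at most $Q^{4/3}$, and learns $e_i$ if that subset contains it. Finally it outputs lists $\Lambda_1,\dots,\Lambda_m\subseteq\Sigma$ of size at most $Q^{2/3}$.*

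*With probability $1-O(Q^{-1/3})$, at most $3a+w$ indices $c$ satisfy $X_c\in\Lambda_c$.*

*Proof.* Fix a value of the advice, a pattern specifying which nodes are hit in each round, and a set $U$ of $3a+w+1$ indices. There are $O(Q^a)$ such triples. It suffices to show that the algorithm, run with this fixed advice, follows the pattern and is right on all of $U$ with probability at most $Q^{-a-1/3}$.

We maintain an integer $r$ and an $r$-spread set $P$, determined by the pattern alone, such that every node hit so far lies in $[1,r]\cup P$. Initially $r=0$ and $P=\varnothing$. Let $V$ be the span of the forms $X_1,\dots,X_r$ and $X_i,u_i$ $(i\in P)$. By Lemma A.1, $\dim V=r+2|P|$. The values of the forms in $V$ determine everything the algorithm has been told along the pattern.

In each round, extend $P$ to a maximal $r$-spread set $P'$ by adding nodes hit in that round. Call the nodes of $P'\setminus P$ *paid*. Let $r'$ be the largest $i\in[r,m]$ satisfying

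$$
2|P'\cap(r,i]|\ge i-r-1 .
\tag{B.1}
$$

Replace $(r,P)$ by $(r',P'\cap(r',m])$. We check three properties of this update.

1. *All hit nodes are covered.* If a hit node $j>r$ is not in $P'$, then adding it violates the spread condition at some $i\ge j$. This $i$ satisfies (B.1), so $j\le r'$.
2. *The new set is $r'$-spread.* For $i>r'$, inequality (B.1) fails at $i$ and holds at $r'$. Subtracting gives $2|P'\cap(r',i]|<i-r'$.
3. *The dimension grows slowly.* The new space contains the old one and both forms of every paid node. By (B.1), its dimension is at most $r+2|P'|+1$.

If $\pi$ nodes are paid in total, the final space has dimension at most $2\pi+w$.

Condition on the values of the forms in $V$ before a round. These fix the sets named in that round. By Lemma A.1, the pairs $e_i$ of the paid nodes are independent and uniform on $\Sigma^2$, so each lies in its set with probability at most $Q^{-2/3}$. Whether they do is determined by the updated space, so these bounds multiply over the rounds.

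At the end, at least $|U|-2\pi-w$ of the forms $X_c$ with $c\in U$ are linearly independent modulo $V$. Given the values on $V$, the lists are fixed and these words are independent and uniform. The total probability is at most

$$
Q^{-2\pi/3}\cdot Q^{-\max\{|U|-2\pi-w,\,0\}/3}\le Q^{-(|U|-w)/3}=Q^{-a-1/3}.\qquad∎
$$

### B.5 Most hops take many layers

Take the program of Lemma B.2. For $1\le j\le h$, let $\mathcal R_j$ be the run in which all hits on the nodes $m+j,\dots,m+h$ are withheld. Both this run and the key $u_{m+j}$ are functions of $(X,Y_1,\dots,Y_{j-1})$.

Call a key $u$ *heavy* for a set $\Gamma\subseteq\Sigma^2$ if $(u,y)\in\Gamma$ for at least $Q^{1/2}$ words $y$. Each guess set has at most $Q^{1/2+o(1)}$ heavy keys. Let $\tau_j$ be the first layer of $\mathcal R_j$ at which $u_{m+j}$ is heavy for the guess set of node $m+j$, with $\tau_j=\infty$ if there is none. This is also a function of $(X,Y_1,\dots,Y_{j-1})$.

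**The hops occur in order.** Let $\mathcal G$ be the event that, for every $j$, the following hold in $\mathcal R_j$:

- before layer $\tau_j$, the pair $e_{m+j}$ is never in its guess set;
- for $j'>j$, at every layer, $e_{m+j'}$ is not in its guess set and $u_{m+j'}$ is not heavy for it.

The first condition fails with probability at most $LQ^{-1/2}$, because $Y_j$ is independent of $(X,Y_1,\dots,Y_{j-1})$. For the second, note that $y\mapsto y+X_{c(y)}$ is at most $m$-to-one. Given $(X,Y_1,\dots,Y_{j-1})$, the key $u_{m+j'}$ therefore takes each value with probability at most $m/Q$, and $Y_{j'}$ is uniform and independent of it. Hence $\Pr[\mathcal G]=1-o(1)$.

On $\mathcal G$, induction on the layer shows that the full run and every $\mathcal R_{j'}$ with $j'>j$ have the same outputs as $\mathcal R_j$ before layer $\tau_j$. They also have the same reads up to and including layer $\tau_j$. By the second condition, $\tau_{j+1}>\tau_j$ if $\tau_j$ is finite, and $\tau_{j+1}=\infty$ otherwise.

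If $\mathcal G$ holds and $\tau_h=\infty$, the program gives the same answer as $\mathcal R_h$. That answer and $\tau_h$ are jointly independent of $Y_h$. The success probability is thus at most $\frac12+\frac12\Pr[\tau_h<\infty]+o(1)$, and so

$$
\Pr[\mathcal G\text{ and }\tau_1<\dots<\tau_h\le L]\ge\tfrac12-o(1).
\tag{B.2}
$$

**A short hop is unlikely.** For $j<h$, let $\mathcal B_j$ be the event that $\mathcal G$ holds, $\tau_j$ is finite and $\tau_{j+1}<\tau_j+w$. We claim that

$$
\Pr[\mathcal B_j]\le\tfrac15+o(1).
\tag{B.3}
$$

The event is empty if $w\le1$, so assume $w\ge2$. Fix $Y_1,\dots,Y_{j-1}$ and write $\tau=\tau_j$. Define advice consisting of:

- the time $\tau$;
- the keys $u_{m+1},\dots,u_{m+j}$;
- the accumulators $a_{t,\tau-1}$ of $\mathcal R_j$, for all layers $t\le L$ with $\tau\le t<\tau+w$.

These accumulators exist because $w\le\lambda$. This is the only use of the lag. The advice is a function of $X$ alone, and it has $O(Q^{h+wC})=O(Q^{2h})$ possible values.

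Given the advice and a value $y$ for $Y_j$, we can continue the computation through these layers, withholding the nodes beyond $m+j$. The pairs $e_{m+1},\dots,e_{m+j}$ are known. Each layer therefore needs only one round of guesses at the nodes $1,\dots,m$.

Collect the heavy keys of the guess sets for node $m+j+1$ in these layers, and subtract $y$ from each. This gives a list $\Lambda(y)$ of at most $Q^{1/2+o(1)}$ words, taken to be empty if $\tau=\infty$. On $\mathcal B_j$, the continuation with $y=Y_j$ is exactly $\mathcal R_{j+1}$ and includes layer $\tau_{j+1}$. By (3.3),

$$
X_{c(Y_j)}\in\Lambda(Y_j).
$$

For each $c\in[m]$, independently draw a uniform word $y_c$ with $c(y_c)=c$. Run the $m$ continuations in parallel, naming the union of their guess sets for each node in each round. For every choice of the $y_c$, this is an algorithm as in Lemma B.3 with $a=2h$. The expected number of indices with $X_c\in\Lambda(y_c)$ is therefore at most $6h+w+o(1)\le7h+o(1)$.

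The word $Y_j$ is independent of $X$, and $c(Y_j)$ takes each value with probability $1/m+o(1)$. Hence $\Pr[\mathcal B_j]\le7h/m+o(1)$, which is (B.3).

**Counting layers.** By Markov's inequality, the probability that at least half of the events $\mathcal B_1,\dots,\mathcal B_{h-1}$ occur is at most $2/5+o(1)$. Comparing with (B.2), we find an outcome in which $\tau_1<\dots<\tau_h\le L$ and at least half of the gaps are at least $w$. Therefore

$$
L\ge\frac{h-1}{2}\max\{w,1\}
\ge\frac{h-1}{4}\min\Big\{\lambda,\Big\lceil\frac hC\Big\rceil\Big\}
\ge\frac h8\min\Big\{\lambda,\Big\lceil\frac hC\Big\rceil\Big\}.
$$

This contradicts the choice of the counterexamples. ∎

## C Proofs of Proposition 4.3 and Corollary 4.4

**Proof of Proposition 4.3.** Use vectors with $k+1$ slots of $S$ bits, and copy every embedding and every output into all slots. Coordinatewise weights in $\{0,1\}$ then let a layer read any $k+1$ prescribed earlier outputs, one per slot.

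To form the original read $g_t$, insert $\lceil t/k\rceil$ layers that ignore attention. Each reads the accumulator written by its predecessor, if there is one, and the next $k$ or fewer outputs in the order $f_{t-1},\dots,f_0$. It performs those steps of the reverse scan and outputs the new accumulator. The original layer then reads the last of these outputs.

All positions follow the same schedule, so the original heads see the same reads as before. The depth is

$$
T+\sum_{t=1}^{T+1}\lceil t/k\rceil=O(T\lceil T/k\rceil).\qquad∎
$$

**Proof of Corollary 4.4.** The lower bound is Theorem 4.2, since $T=36h$. For the upper bound, start from the decoder of Theorem 4.1 and use the better of two constructions.

First, for finite $\lambda$, insert $\lambda-1$ idle layers before each read. Every read then depends only on outputs that are at least $\lambda$ layers old. This gives lag $\lambda$ and depth $O(\lambda T)$.

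Second, compute (3.2) by a reverse scan that retains $f_{t-1}$ and the partial sum. This takes at most $C_1\log Q$ bits for an absolute constant $C_1$. Put $C_0=2C_1$ and apply Proposition 4.3 with $k=\lfloor C/C_1\rfloor-1$. The resulting decoder has read width at most $C\log Q$ and depth $O(T^2/C)$. It has lag $\infty$, and hence also lag $\lambda$.

For fixed $T$, both decoders have admissibility parameters $O(\log n)$, so they are $\delta$-admissible for large $\ell$. ∎
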